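# A short proof of the bi-Lipschitzness of Legendre–Fenchel networks through a single rescaling inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Kinoshita and Toyoizumi (2024) build neural networks with prescribed bi-Lipschitz constants by differentiating the Legendre–Fenchel transform of a strongly convex function. Their main theorem rests on the classical duality between strong convexity and smoothness, which they quote from the literature. We prove the whole theorem, including the part they quote, in about half a page. Convexity of the given function is used only through the inequality $g(d)\le g(td)/t$ for a concave $g$ with $g(0)=0$. This leads to one two-sided estimate, from which uniqueness of the maximizer, differentiability and both sharp constants can be read off. No subgradient, separation theorem, biconjugate or integral is needed.

## 1 Introduction

### 1.1 Background

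A bi-Lipschitz network can neither amplify a perturbation of its input too much nor collapse distant inputs. This is useful in invertible models and in uncertainty estimation, provided that the two constants can be certified. Kinoshita and Toyoizumi (2024) obtain such a certificate for an entire network at once. Their main theorem (Theorem 3.4 there) says that if $F$ is closed and $1/\beta$-strongly convex, then

$$x\mapsto \operatorname*{argmax}_y\{\langle y,x\rangle-F(y)\}+\alpha x$$

is $(\alpha,\alpha+\beta)$-bi-Lipschitz and is the gradient of an explicit smooth, strongly convex potential.

Their derivation takes its two substantial facts, the smoothness of the conjugate and the formula for its gradient, from Zhou (2018). These facts go back to Moreau (1965) and have many proofs. The usual ones treat existence of the maximizer, its Lipschitz continuity and differentiability of the conjugate as separate problems, and call on general convex analysis for at least one of them.

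### 1.2 Contributions

We give a complete proof that assumes only the Weierstrass theorem and the Cauchy–Schwarz inequality. It covers nondifferentiable functions and domains that are unbounded or have empty interior. There are two savings. Existence of a maximizer and quadratic decay around it come from the same inequality at two scales. The Lipschitz bound and differentiability then come from the same display.

The theorem is classical in substance, and each device we use has a precedent, credited in Section 2.3. Our contribution is their arrangement. The gain is large over the original proof with its citations unfolded, and modest over the best textbook arguments.

**Organization.** Section 2 fixes the definitions and reviews earlier proofs. Section 3 explains the argument, states the theorem and compares the proofs. Appendix A contains the complete proof, and Appendix B extends it to other norms.

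**Notation.** Outside Appendix B, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are the Euclidean inner product and norm on $\mathbb R^m$. A function $F:I\to\mathbb R$ on a nonempty convex set $I\subset\mathbb R^m$ is extended by $+\infty$ outside $I$.

## 2 Preliminaries

### 2.1 Definitions

**Definition 2.1.** For $0\le L_1\le L_2$, a map $f$ is *$(L_1,L_2)$-bi-Lipschitz* if $L_1\|h\|\le\|f(x+h)-f(x)\|\le L_2\|h\|$ for all $x,h$. A real function is *$\gamma$-smooth* if it has a $\gamma$-Lipschitz gradient.

We allow $L_1=0$ so as to include the case $\alpha=0$.

**Definition 2.2.** The function $F$ is *closed* if its extension is lower semicontinuous. For $\beta>0$, it is *$1/\beta$-strongly convex* if $G:=F-\|\cdot\|^2/(2\beta)$ is convex.

**Definition 2.3.** The *Legendre–Fenchel transform* of $F$ is

$$F^*(x):=\sup_{y\in I}\varphi_x(y),\qquad\text{where}\quad \varphi_x(y):=\langle y,x\rangle-F(y).$$

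We use the Weierstrass theorem in the following form: an upper semicontinuous function with values in $[-\infty,\infty)$ attains its maximum on every nonempty compact set.

### 2.2 Desired Features for a Simple Proof

A complete proof must show that:

- (a) $\varphi_x$ has a maximizer;
- (b) this maximizer is unique and $\beta$-Lipschitz in $x$;
- (c) $F^*$ is differentiable, with the maximizer as its gradient.

The terms involving $\alpha$ are then routine. We compare proofs by the results they import and by the separate arguments they need for (a)–(c).

### 2.3 Related Works and Existing Proofs

**Subdifferential calculus.** Zhou (2018), simplifying Hiriart-Urruty and Lemaréchal (1993), derives (b) from strong monotonicity of $\partial F$. For (c), he uses $F^{**}=F$ to show that $\partial F^*(x)$ is a singleton, and then the theorem that a unique subgradient implies differentiability. Point (a) is asserted. Li et al. (2026, Lemma B.2) reach (c) in the same way. Orabona (2019, Theorem 6.26) also establishes differentiability first and the Lipschitz bound afterwards.

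**Proximal maps.** The maximizer equals $\operatorname{prox}_{\beta G}(\beta x)$, so the theorem follows from the theory of Moreau (1965); see Bauschke and Combettes (2010, Theorem 2.1). Written out, as in Bauschke and Combettes (2017, Chapter 12), this route obtains existence from an affine minorant. It then proves a variational inequality, firm nonexpansiveness, and upper and lower estimates for the increment of the Moreau envelope. Proving differentiability by squeezing a remainder is an idea we take from there.

**Dualizing the convexity inequality.** Azé and Penot (1995) pass directly from the defining inequality of strong convexity to a reverse inequality for $F^*$; see also Clason and Valkonen (2020, Section 7.2). Further arguments are needed to obtain a Lipschitz gradient and identify it with the maximizer.

**Quadratic growth.** The arguments closest to ours prove (b) by adding the quadratic growth inequalities at two optimizers. Chewi (2026, Section 9.2) proceeds in this way, taking the duality between strict convexity and differentiability from Rockafellar (1970, Section 26). Lugosi and Neu (2022, Lemma 10) bound the first-order remainder of a conjugate through stability of the maximizers, starting from subgradient optimality conditions. Obtaining existence from a local bound and convexity along segments is familiar in metric spaces (Ambrosio et al., 2008, Lemma 2.4.8).

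Our accounts of the printed monographs, of Moreau's paper and of the details of Chewi's argument rely partly on recollection. Nothing in our proof depends on them.

## 3 Bi-Lipschitzness by Rescaling

### 3.1 The Main Theorem

The first observation is that, for any $x$ and any base point $y\in I$, the function

$$g(d):=\varphi_x(y+d)-\varphi_x(y)+\frac{\|d\|^2}{2\beta}$$

is concave and vanishes at $0$. Hence

$$g(d)\le \frac{g(td)}{t}\qquad(0<t\le1).\tag{1}$$

Taking $t=1/\|d\|$ shows that a maximizer exists. Letting $t\to0$ at a maximizer shows that moving away from it by $d$ costs at least $\|d\|^2/(2\beta)$.

The second observation concerns maximizers $y$ of $\varphi_x$ and $y+d$ of $\varphi_{x+h}$. The cost of using $y$ in the second problem is exactly the Taylor remainder $R:=F^*(x+h)-F^*(x)-\langle y,h\rangle$. The cost of using $y+d$ in the first problem is $\langle d,h\rangle-R$. Therefore

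$$\frac{\|d\|^2}{2\beta}\;\le\;R\;\le\;\langle d,h\rangle-\frac{\|d\|^2}{2\beta}.\tag{2}$$

The customary step of adding the two costs cancels $R$, which is the quantity needed for differentiability. If we keep it, the outer terms of (2) give (b) and the middle term gives (c).

**Theorem 3.1** (Kinoshita and Toyoizumi, 2024, Theorem 3.4). *Let $\beta>0$ and $\alpha\ge0$, and let $F$ be closed and $1/\beta$-strongly convex. Then $\varphi_x$ has a unique maximizer $y^*(x)$ for every $x\in\mathbb R^m$. The function $F^*+\frac\alpha2\|\cdot\|^2$ is $\alpha$-strongly convex and $(\alpha+\beta)$-smooth. Its gradient is*

$$f^*(x)=y^*(x)+\alpha x,$$

*and $f^*$ is $(\alpha,\alpha+\beta)$-bi-Lipschitz.*

Here $0$-strongly convex means convex. The proof is written out in Appendix A.

### 3.2 Comparison with Prior Proofs

| Task | Original proof, through Zhou | Proximal route | This proof |
|---|---|---|---|
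| (a) Existence | Asserted | Affine minorant, from separation | (1) with $t=1/\lVert d\rVert$ |
| Optimality condition | Subgradient forms of strong convexity | Variational inequality | (1) with $t\to0$ |
| (b) Lipschitz bound | Strong monotonicity and inversion of $\partial F$ | Firm nonexpansiveness | Outer terms of (2) |
| (c) Gradient | Biconjugation and the unique-subgradient theorem | Two further estimates, then conversion from the envelope to $F^*$ | Middle term of (2) |

Our treatment of (b) has the same content as the quadratic growth argument of Section 2.3. The improvement over that argument is that (a) and (c) need no additional theory, since they reuse the inequalities already written for (b). We know of no simpler complete proof, although an arrangement this elementary may be known as folklore.

### 3.3 Discussion

The short proof loses nothing in the constants. For $F(y)=y^2/(2\beta)$ on $I=[0,\infty)$, we have $f^*(x)=\beta\max(x,0)+\alpha x$, which attains both slopes $\alpha$ and $\alpha+\beta$. Closedness is also needed: with the same formula on $(0,\infty)$, the function $\varphi_{-1}$ has no maximizer.

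Estimate (2) contains more than the theorem asks for. Its right half gives the sharp bound $R\le\beta\|h\|^2/2$ without integrating the gradient. Its left half is the condition that characterizes the finite samples of values and gradients of convex $\beta$-smooth functions (Taylor et al., 2017, Corollary 1).

## 4 Conclusion

The bi-Lipschitz guarantee for Legendre–Fenchel networks follows from rescaling one concave function and comparing two maximizers. Keeping the Taylor remainder in that comparison removes the need for a separate differentiability theorem. The same argument gives the duality for general norms, which Kinoshita and Toyoizumi (2024, Appendix F.3) quote as a further result.

## A Proof of Theorem 3.1

For $x\in\mathbb R^m$ and $y\in I$, expanding the square gives

$$g(d):=\varphi_x(y+d)-\varphi_x(y)+\frac{\|d\|^2}{2\beta}=\langle d,\,x-y/\beta\rangle+G(y)-G(y+d).$$

Thus $g:\mathbb R^m\to[-\infty,\infty)$ is concave and upper semicontinuous, with $g(0)=0$. Concavity gives $g(td)\ge t\,g(d)$ for $0<t\le 1$, which is (1).

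**Step 1: $t=1/\|d\|$.** Take any $y\in I$. By the Weierstrass theorem, $g\le C$ on the closed unit ball for some finite $C$. For $\|d\|\ge1$, inequality (1) gives $g(d)\le C\|d\|$, that is,

$$\varphi_x(y+d)-\varphi_x(y)\le C\|d\|-\frac{\|d\|^2}{2\beta}.$$

The right side is negative for large $\|d\|$. Hence a maximizer of $\varphi_x$ on a large closed ball around $y$ is a global maximizer, and $F^*(x)$ is finite.

**Step 2: $t\to0$.** Now take $y$ to be any maximizer of $\varphi_x$. Then $g(td)\le t^2\|d\|^2/(2\beta)$, so (1) gives $g(d)\le t\|d\|^2/(2\beta)$. Letting $t\to0$ yields $g\le0$, that is,

$$\varphi_x(y)-\varphi_x(z)\ge\frac{\|z-y\|^2}{2\beta}\qquad\text{for all }z.\tag{3}$$

**Step 3: two maximizers.** Let $y$ maximize $\varphi_x$, let $y+d$ maximize $\varphi_{x+h}$, and put $R=F^*(x+h)-F^*(x)-\langle y,h\rangle$. Since $\varphi_{x+h}=\varphi_x+\langle\cdot,h\rangle$,

$$R=\varphi_{x+h}(y+d)-\varphi_{x+h}(y),\qquad \langle d,h\rangle-R=\varphi_x(y)-\varphi_x(y+d).$$

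By (3), both quantities are at least $\|d\|^2/(2\beta)$. This is (2).

The outer terms of (2) give $\|d\|^2\le\beta\langle d,h\rangle$, so $\langle d,h\rangle\ge0$ and $\|d\|\le\beta\|h\|$. Taking $h=0$ shows that the maximizer is unique. The middle term satisfies $0\le R\le\langle d,h\rangle\le\beta\|h\|^2$ for every $h$. Thus $F^*$ is differentiable at $x$, with $\nabla F^*(x)=y=y^*(x)$.

Finally, $F^*$ is convex as a supremum of affine functions, so $F^*+\frac\alpha2\|\cdot\|^2$ is $\alpha$-strongly convex. Its gradient is $f^*$, and $f^*(x+h)-f^*(x)=d+\alpha h$. We have

$$\alpha\|h\|\le\|d+\alpha h\|\le(\alpha+\beta)\|h\|,$$

on the left because $\langle d,h\rangle\ge0$ and on the right because $\|d\|\le\beta\|h\|$. These are the bi-Lipschitz bounds, and the upper one is $(\alpha+\beta)$-smoothness. ∎

## B Extension: General Norms

This appendix is not needed for Theorem 3.1. It shows that the argument also proves the known duality for arbitrary norms (see Azé and Penot, 1995; Zălinescu, 2002, Section 3.5).

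**Theorem B.1.** *Let $Y$ be a real Banach space with dual $(Y^*,\|\cdot\|_*)$, and let $\beta>0$. Let $F:Y\to(-\infty,\infty]$ be lower semicontinuous, with $I=\{F<\infty\}$ nonempty. Suppose that*

$$F(y+td)\le(1-t)F(y)+tF(y+d)-\frac{t(1-t)}{2\beta}\|d\|^2$$

*whenever $y,y+d\in I$ and $0<t<1$. Then $\varphi_x$ has a unique maximizer $y^*(x)\in Y$ for each $x\in Y^*$. It is the Fréchet derivative of $F^*$ at $x$, and $\|y^*(x+h)-y^*(x)\|\le\beta\|h\|_*$.*

*Proof.* Define $g$ as in Section 3.1. The hypothesis rearranges to (1) when $y+d\in I$, and (1) is trivial otherwise. Step 2 and the first two paragraphs of Step 3 then apply with $\langle d,h\rangle\le\|d\|\|h\|_*$ in place of Cauchy–Schwarz. In finite dimension, Step 1 applies as well.

In infinite dimension, completeness replaces compactness. Fix $y\in I$. Upper semicontinuity at $0$ gives $\rho>0$ such that $g(d)\le1$ for $\|d\|\le\rho$. By (1), $g(d)\le\max\{1,\|d\|/\rho\}$ for all $d$, so $S=\sup\varphi_x$ is finite. For any $y,z\in I$, inequality (1) with $d=z-y$ and $t=1/2$ gives

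$$\frac{\|z-y\|^2}{4\beta}\le 2S-\varphi_x(y)-\varphi_x(z).$$

Every maximizing sequence is therefore Cauchy, and its limit is a maximizer by upper semicontinuity. ∎
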